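# Exact Recovery in Label Spreading and the Limit of Convex Graph Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label Spreading classifies almost all nodes of a Stochastic Block Model correctly once a constant fraction of them is labeled. We determine how many nodes it gets wrong, and how much can be gained by replacing its quadratic edge energy with any other convex one. For two symmetric communities with edge probabilities $p>q$ and a fraction $r$ of labeled nodes, we compute the best error exponent, and hence the exact recovery threshold, over all convex edge energies with hard label constraints. The energies may be tuned to all the parameters of the model. A weighted minimum cut attains the optimum, which equals the information-theoretic limit if and only if $r\ge q/p$. The threshold of Label Spreading is strictly worse for every $r<1$. In contrast, its norm-constrained variant reaches the information-theoretic threshold with a single labeled node.

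**Keywords:** Semi-supervised clustering · exact recovery · label spreading · convex regularization · stochastic block model.

## 1 Introduction and previous work

Many graph-based semi-supervised methods follow one recipe. A function on the nodes is fixed on the labeled data and extended to the other nodes by minimizing a convex penalty on its variation along edges. Quadratic penalties give Label Propagation [19] and Label Spreading [18]. Other choices give minimum cuts [5], $\ell_p$-Laplacian regularization [7] and reweighted Laplacians [16]. Several of these were designed to correct the poor behavior of quadratic penalties when labels are scarce; see also [6].

The Stochastic Block Model (SBM) is a natural place to compare such methods. Recovery is called exact if every node is correctly classified with high probability (w.h.p.), and almost exact if the fraction of errors vanishes. Avrachenkov and Dreveton [3] showed that Label Spreading achieves almost exact recovery with a constant fraction of labels. They asked what happens with a sub-linear number of labels, and whether the method can be modified so as to reduce to spectral clustering when there are none. They also asked under which conditions such improved methods achieve exact recovery.

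The information-theoretic side is understood. For two equal communities with $p=a\log n/n$ and $q=b\log n/n$, the exact recovery threshold is $(\sqrt a-\sqrt b)^2=2$ [1, 14]. Revealing a constant fraction of random labels does not move it [15], and spectral estimators attain the corresponding thresholds in models with side information [9, 17]. Error rates for an estimator based on quasi-stationary distributions are derived in [8].

Less is known about energy minimization. Sufficient conditions for total variation minimization are given in [11]. A norm-constrained variant of Label Spreading, related to [10, 13], is studied in [4], where its penalized form is shown to achieve almost exact recovery when $r\gg d^{-1/3}$. Here $d$ is the average degree. To our knowledge, the exact recovery threshold was not known for any of these methods.

Our main result solves the problem of choosing the best convex edge energy. We find the optimal error exponent over the whole family and show that a weighted minimum cut attains it. The answer has a phase transition at $r=q/p$. Above this fraction, the plain minimum cut is optimal among all algorithms. Below it, every convex edge energy is suboptimal. The lower bound assumes no smoothness, and it does not require the minimizer to concentrate around a mean field value.

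We then answer the questions of [3] about Label Spreading itself. We find its exact recovery threshold, also for a sub-linear number of labels. We also prove that the norm-constrained variant, which is a spectral method when there are no labels, is optimal from the first label on.

Section 2 describes the methods. Section 3 states and proves the results, and Section 4 discusses their scope. Auxiliary facts on random graphs are collected in the Appendix.

## 2 Semi-supervised graph clustering by energy minimization

Let $G$ be a graph on $n$ nodes, with adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Node $i$ belongs to the community $\sigma_i\in\{-1,+1\}$, which is revealed if $i$ lies in the labeled set $\ell$. The set of unlabeled nodes is $u$. Splitting by community gives four groups $\ell_+,\ell_-,u_+,u_-$. We write $A(S,T)=\sum_{i\in S,j\in T}A_{ij}$.

Each method computes a vector $x$ and classifies node $i$ by the sign of $x_i$. An unlabeled node $i$ is *misclassified* if some solution has $\sigma_ix_i\le0$. The number of misclassified nodes is denoted by $N$.

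*Label Spreading*, in the form analyzed in [3], solves
$$\min\ x^T\big(\mathrm{Id}-D^{-1/2}AD^{-1/2}\big)x\quad\text{such that } x_\ell=\sigma_\ell. \tag{1}$$
The vector $x$ is the difference of the two classification functions used there.

A *convex regularizer* is given by three even convex functions $\varphi,\chi,g:\mathbf R\to\mathbf R$. It minimizes, over $x\in[-1,1]^u$, the energy
$$E(x)=\sum_{\{i,j\}\subset u}A_{ij}\,\varphi(x_i-x_j)+\sum_{i\in u,\,j\in\ell}A_{ij}\,\chi(x_i-\sigma_j)+\sum_{i\in u}g(x_i). \tag{2}$$
The three functions may depend arbitrarily on $n$ and on the parameters of the model. This family contains the methods of [5, 7, 16, 19], Huber-type energies, and their versions with a ridge penalty.

We call *minimum cut with weight $\kappa$* the choice $\varphi(t)=\kappa|t|$, $\chi(t)=|t|$, $g=0$. It requires one maximum flow computation, and $\kappa=1$ is the method of [5].

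Finally, *norm-constrained Label Spreading* [4] solves
$$\max\ x^TBx\quad\text{such that } x_\ell=\sigma_\ell,\ \ \|x\|^2=n, \tag{3}$$
where $B=A-\hat p\,\mathbf 1\mathbf 1^T$ and $\hat p=\mathbf 1^TA\mathbf 1/n^2$. This problem is not convex, but it reduces to a linear system and a scalar equation [4]. When $\ell=\emptyset$, its solution is the leading eigenvector of $B$.

## 3 Analysis on random SBM graphs

**Assumption 1 (Symmetric SBM).** *The $\sigma_i$ are independent and uniform. Given $\sigma$, edges are independent, with probability $p$ inside a community and $q$ across. The ratio $p/q>1$ is fixed.*

**Assumption 2 (Random labels).** *Each node is labeled with probability $r=r_n$, independently of everything else, and $\limsup r<1$.*

**Assumption 3 (Growing labeled degrees).** *The average degree $d=n(p+q)/2$ satisfies $d\to\infty$, $\log d=o(rd)$ and $rd=O(\log n)$.*

For fixed $r$, Assumption 3 allows every diverging degree of at most logarithmic order. It also allows $r\to0$. It implies that $d$ and $1/r$ are $n^{o(1)}$.

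All our results are expressed through one function. For $w\in[0,1]$, let
$$\Lambda(t)=\frac n2\Big(p(1-e^{-t})+q(1-e^{t})\Big),\qquad I(w)=\max_{t\ge0}\Big(r\Lambda(t)+(1-r)\Lambda(wt)\Big).$$
This is the error exponent of a vote among the true labels of a node's neighbors, in which labeled neighbors have weight $1$ and unlabeled ones have weight $w$. It increases strictly from $I(0)=rI(1)$ to
$$I(1)=\frac n2(\sqrt p-\sqrt q)^2.$$
The value $I(1)$ is the best possible exponent, even when all the other labels are known. Define
$$w_0=\frac{r(p-q)}{(1-r)q},\qquad w_c=\min\{1,w_0\},\qquad w_{LS}=\frac{r(p-q)}{2q+r(p-q)}.$$
Note that $w_{LS}<w_c$, and that $w_c=1$ if and only if $r\ge q/p$.

**Theorem 1 (Optimal exponent of convex regularization).** *Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$.*

*(a) For every small enough constant $\eta>0$, the minimum cut with weight $\kappa=\min\{1,(1-\eta)w_0\}$ satisfies $N\le ne^{-(1-\varepsilon)I(w_c)}$ w.h.p.*

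*(b) If $ne^{-(1+\varepsilon)I(w_c)}\ge1$, then every sequence of convex regularizers satisfies $N\ge ne^{-(1+\varepsilon)I(w_c)}$ with probability at least $1/6-o(1)$.*

Since $N$ is an integer, the exact recovery threshold follows.

**Corollary 1 (Exact recovery).** *Under Assumptions 1–3, some convex regularizer achieves exact recovery if $\liminf I(w_c)/\log n>1$, and none does if $\limsup I(w_c)/\log n<1$. For fixed $r$, $p=a\log n/n$ and $q=b\log n/n$, the ratio $I(w_c)/\log n$ equals the information-theoretic value $(\sqrt a-\sqrt b)^2/2$ if and only if $r\ge b/a$.*

**Theorem 2 (Exact threshold of Label Spreading).** *Let Assumptions 1–3 hold, with $\liminf d/\log n>1$ and $\liminf rd/\log n>0$. Fix $\varepsilon\in(0,1)$. Then w.h.p. Label Spreading satisfies $N\le ne^{-(1-\varepsilon)I(w_{LS})}$. It also satisfies $N\ge ne^{-(1+\varepsilon)I(w_{LS})}$ w.h.p., provided this quantity is at least one. In particular, its exact recovery threshold is $I(w_{LS})=\log n$.*

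**Theorem 3 (Exact recovery from one label).** *Let Assumption 1 hold, with $d=n^{o(1)}$ and $\liminf I(1)/\log n>1$. Let $\ell$ be any fixed set with $\limsup|\ell|/n<1$. Then w.h.p. every solution of (3) has $\operatorname{sign}(x)=\sigma$ if $\ell\neq\emptyset$, and $\operatorname{sign}(x)=\pm\sigma$ if $\ell=\emptyset$.*

For example, take $a=12$ and $b=3$. For exact recovery, Label Spreading needs about 24% of the nodes to be labeled, the best convex regularizer about 7%, and method (3) one node.

We first study the weighted vote. We then prove the two parts of Theorem 1, and finally Theorems 2 and 3.

Below, $c$ and $C$ are positive constants that may change from line to line. The constant $c$ may depend on $\eta$, but $C$ does not. Under Assumptions 1–3, the four groups w.h.p. have sizes within a factor $1\pm n^{-1/3}$ of their means. We call such sizes *typical*, and we condition on groups of typical sizes except in Section 3.3.

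### 3.1 Mean field weights and neighborhood votes

The following computation explains the constants; it is not used in the proofs. In the mean field model, where $A$ is replaced by its expectation, the unlabeled nodes take values $\pm x$ with $x\in[0,1]$. For a smooth energy,
$$rp\,\chi'(1-x)-rq\,\chi'(1+x)=(1-r)q\,\varphi'(2x)+\tfrac2n g'(x).$$
A node whose neighbors carry these values is classified by the vote with weight $w=\varphi'(x)/\chi'(1)$. Since derivatives of convex functions are monotone, the equation forces $w\le w_0$. For $\varphi(t)=\chi(t)=t^2$ and $g=0$, it gives $w=x=w_{LS}$, the community gap computed in [3].

For $i\in u$, let $k_1,k_2$ be the numbers of its labeled neighbors in its own and in the other community. Let $k_3,k_4$ be the same numbers for unlabeled neighbors. We call $(k_1,k_2,k_3,k_4)$ the *profile* of $i$, and set
$$V_i(w)=k_1-k_2+w(k_3-k_4).$$

**Proposition 1 (Weighted votes).** *Let Assumptions 1–3 hold, let $w,w'\in(0,1]$ be of order $r$, and fix $\eta\in(0,1)$. For large $n$:*

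*(a) $I(w)$ is of order $rd$, its maximizer $t$ is bounded, and $|I(w)-I(w')|\le Cd|w-w'|$.*

*(b) $\Pr\big(V_i(w)\le\eta rd\big)\le e^{-I(w)+C\eta rd}$.*

*(c) There is a profile $\tau$ with entries $O(d)$ and probability $\pi\ge e^{-I(w)-C\eta rd}$ for a node of $u_-$, such that*
$$k_1-k_2+w(k_3-k_4)\le-\eta rd/2,\qquad k_3\ge k_4,$$
*and $k_3=k_4$ if $w=1$. If $n\pi\to\infty$, then w.h.p. $(1+o(1))|u_-|\pi$ nodes of $u_-$ have profile $\tau$.*

*Proof.* The function $\Lambda$ is strictly concave, vanishes at $0$ and is maximal at $t^*=\frac12\log(p/q)$. Hence $t^*\le t\le t^*/w$ and $I(w)\ge rI(1)$. Since $\Lambda(wt)\le wt\Lambda'(0)\le Crdt$, the objective is at most $rd(C+Ct-ce^t)$. So $t$ is bounded and $I(w)\le Crd$. Moreover $I'(w)=(1-r)t\Lambda'(wt)$, which is $O(d)$, and positive for $w<1$. This proves (a).

Part (b) follows from $\mathbf E\,e^{-tV_i(w)}\le e^{-I(w)+o(1)}$.

For (c), let $(m_1,\dots,m_4)=\frac n2\big(rp,\,rq,\,(1-r)p,\,(1-r)q\big)$ and
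$$(a_1,\dots,a_4)=(m_1e^{-t},\,m_2e^{t},\,m_3e^{-wt},\,m_4e^{wt}).$$
Optimality of $t$ means that $a_1-a_2+w(a_3-a_4)=0$. Consequently,
$$\sum_j\Big(a_j\log\frac{a_j}{m_j}-a_j+m_j\Big)=I(w).$$
Also $a_3\ge a_4$, because $wt\le t^*$, with equality if $w=1$. Let $\tau$ be the vector $(a_1,a_2+\eta rd,a_3,a_4)$ rounded down.

As $d=n^{o(1)}$, the four binomial probabilities are equivalent to Poisson probabilities with means $m_j$. Stirling's formula then gives $\log\pi\ge-I(w)-C\eta rd-O(\log d)$, and the last term is $o(rd)$.

The profiles of two nodes $i,j\in u_-$ share only the variable $A_{ij}$. The probability of profile $\tau$ is at most $\pi/(1-p)$ given $A_{ij}=0$, and it is $O(\pi)$ given $A_{ij}=1$. So both nodes have this profile with probability at most $(1+o(1))\pi^2$, and Chebyshev's inequality concludes. □

### 3.2 The minimum cut attains the exponent

The argument is a union bound over cuts, in the spirit of [1].

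*Proof (of Theorem 1(a)).* For $T\subset u$, let
$$\operatorname{cut}(T)=\kappa A(T,u\setminus T)+A(T,\ell_-)+A(u\setminus T,\ell_+).$$
Since $E(x)=\int_{-1}^1\operatorname{cut}(\{x>s\})\,ds$, the set $\{x>0\}$ minimizes $\operatorname{cut}$ whenever $x$ minimizes $E$. The function $\operatorname{cut}$ is submodular, so it has a smallest minimizer $T$. All misclassified nodes of $u_+$ therefore lie in $S=u_+\setminus T$.

Submodularity and the optimality of $T$ give $\operatorname{cut}(u_+\cap T)\le\operatorname{cut}(u_+)$, that is,
$$\Delta(S):=A(S,\ell_+)-A(S,\ell_-)+\kappa A(S,u_+\setminus S)-\kappa A(S,u_-)\le0.$$
We bound the probability of this event for a fixed $S\subset u_+$ of size $s\ge1$.

Suppose first that $s>\eta n$, and drop the third term of $\Delta(S)$. Because $\kappa\le(1-\eta)w_0$, what remains has mean at least $csrd$ and variance $O(srd)$. By Bernstein's inequality, $\Pr(\Delta(S)\le0)\le e^{-cnrd}$. This is $o(2^{-n})$, so w.h.p. no such set has $\Delta(S)\le0$.

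Suppose now that $s\le\eta n$, and let $t$ be the maximizer in $I(\kappa)$. Excluding the edges inside $S$ costs at most $ps(1-e^{-\kappa t})\le C\eta rd$ per node in the exponent. Thus
$$\Pr(\Delta(S)\le0)\le\mathbf E\,e^{-t\Delta(S)}\le e^{-s(I(\kappa)-C\eta rd)}.$$
There are at most $(en/s)^s$ sets of size $s$. With $s_0=ne^{-I(\kappa)+(C+1)\eta rd}$, the sizes $s\ge s_0$ contribute at most $\sum_{s\ge1}e^{s(1-\eta rd)}=o(1)$.

The same argument applies to $u_-$, so $N\le2s_0$ w.h.p. By Proposition 1(a), $I(\kappa)\ge I(w_c)-C\eta rd$, and the claim follows for small $\eta$. □

### 3.3 No convex regularizer does better

We will add one node with an unfavorable profile to the graph and show that it is misclassified. Its neighbors may react strongly to its arrival. We control their reaction by symmetry and monotonicity.

We may assume that $\varphi,\chi,g$ are smooth and strongly convex. Indeed, convolve each of them with an even smooth density of width $\delta$, and add $\delta t^2$. As $\delta\to0$, every limit point of the new minimizers minimizes (2). For given $n$ there are finitely many instances, so a small enough $\delta$ creates no new misclassified node. After rescaling the energy, we may also assume that $\chi'(1)=1$. Write $\psi=\varphi'$.

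*Grounding* a set $P\subset u$ means adding $\sum_{j\in P}\varphi(x_j)$ to the energy. This is the effect of joining $P$ to a node held at the value $0$. Let $x^P$ be the minimizer over $\mathbf R^u$ of the grounded energy. It is the unique zero of the negative gradient, or *force*,
$$F_j^P(x)=\sum_{i\in u}A_{ij}\psi(x_i-x_j)+A(j,\ell_+)\chi'(1-x_j)-A(j,\ell_-)\chi'(1+x_j)-g'(x_j)-\mathbf 1_{j\in P}\,\psi(x_j).$$

**Lemma 1 (Comparison principle).** *If $F^P(x)\le0$ coordinatewise, then $x^P\le x$. If $F^P(x)\ge0$, then $x^P\ge x$. In particular, $x^P\in[-1,1]^u$.*

*Proof.* This is the usual maximum principle argument. Suppose that $F^P(x)\le0$ and that $x^P-x$ has a positive maximum at $j$. Replacing $x$ by $x^P$ increases no term of $F_j^P$, and it strictly decreases the term $-g'$. Hence $0=F_j^P(x^P)<F_j^P(x)\le0$, a contradiction. The second claim is symmetric. The last one follows by taking $x=\pm\mathbf 1$. □

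The next lemma is a deterministic counterpart of the mean field inequality $w\le w_0$. Let $\operatorname{vol}(T)=\sum_{j\in T}(1+d_j)$.

**Lemma 2 (Few nodes pull strongly).** *Let $0<w\le1$ and $x=x^P$. Define*
$$M(x)=\{j\in u:\sigma_jx_j\le0\},\qquad S(x)=\{j\in u:\psi(-x_j)>w\},$$
$$b_j=wA(j,u_+)+A(j,\ell_+)-A(j,\ell_-),\qquad R=\{j\in u_-:b_j<1\}.$$
*Then $|S(x)|\le2\operatorname{vol}(M(x)\cup R)$.*

*Proof.* Write $S=S(x)$ and $M=M(x)$, and sum the equations $F_j^P(x)=0$ over $j\in S$. Edges inside $S$ cancel. Since $S$ is a sublevel set of $x$, every edge from $S$ to $u\setminus S$ contributes a nonnegative term. An edge from $S$ to $u_+\setminus M$ contributes at least $w$.

On $S$ we have $x_j<0$. So the last two terms of the force are nonnegative, and $\chi'(1+x_j)\le1\le\chi'(1-x_j)$. Therefore
$$0\ge\sum_{j\in S}b_j-\sum_{i\in M}d_i.$$
Nodes of $S\setminus(M\cup R)$ belong to $u_-$ and have $b_j\ge1$. Every node has $b_j\ge-d_j$. Thus $|S\setminus(M\cup R)|\le2\sum_{j\in M\cup R}d_j$, and the lemma follows. □

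*Proof (of Theorem 1(b)).* Let $N_0=ne^{-(1+\varepsilon)I(w_c)}\ge1$, and let $\delta_n=\Pr(N\ge N_0)$. Set $w=\min\{1,(1+\eta)w_0\}$, and take the profile $\tau=(k_1,k_2,k_3,k_4)$ of Proposition 1(c). Since $I(w)\le I(w_c)+C\eta rd$, we can fix $\eta$ so small that
$$n\pi/N_0\to\infty. \tag{4}$$

*Step 1: planting a node.* Draw $G_0$ from the model with $n-1$ nodes and the same $p,q,r$. Choose uniformly $P_+\subset u_+$ and $P_-\subset u_-$, both of size $k_4$, and let $P=P_+\cup P_-$. Then choose uniformly $Q\subset u_-\setminus P_-$ of size $k_3-k_4$.

Form $G^v$ by adding an unlabeled node $v$ with $\sigma_v=-1$. It is joined to $P\cup Q$, to $k_1$ uniform nodes of $\ell_-$ and to $k_2$ uniform nodes of $\ell_+$.

By Lemma 3(a) in the Appendix, $v$ is asymptotically distributed as a uniform node of $u_-$ with profile $\tau$ in the original model. By (4), there are far more than $N_0$ such nodes. Hence
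$$\Pr(v\text{ is misclassified in }G^v)\le\delta_n+o(1). \tag{5}$$

Let $z=x^P$, computed on $G_0$. Exchanging the two communities preserves the law of $(G_0,P)$ and turns $z$ into $-z$. Consequently,
$$\Pr\Big(\sum_{j\in P}\psi(z_j)\ge0\Big)\ge\frac12. \tag{6}$$

*Step 2: the remaining neighbors are weak.* We claim that
$$\Pr\big(-w\le\psi(z_j)<0\ \text{ for all }j\in Q\big)\ge1-2\delta_n-o(1). \tag{7}$$
If $w=1$, then $Q$ is empty. So assume that $w=(1+\eta)w_0<1$.

Call a set *negligible* if its size is at most $ne^{-crd}$. For $j\in u_-$, the variable $b_j$ has mean $(\eta+o(1))rn(p-q)/2$ and variance $O(rd)$. By the inequalities of Bernstein and Markov, $R$ is negligible w.h.p.

Also $\sum_j(1+d_j)^2\le nd^3$ w.h.p. By Cauchy–Schwarz and $\log d=o(rd)$, every negligible set then has volume at most $ne^{-crd}$, with a smaller $c$. Lemma 2 now shows that, w.h.p., $S(x)$ is negligible whenever $M(x)$ is. This holds for the model with $n$ or with $n-1$ nodes.

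To bound $M(z)$, we dominate $z$ by the solution of an ordinary instance. Form $G^+$ from $G_0$ as follows. First add a labeled node of community $+1$, with edges drawn from the model. Then join each node of $P_-$ to a uniform node of $\ell_+$. Let $x$ be the ungrounded minimizer on $G^+$.

By Lemma 3(b), with probability at least $1-\delta_n-o(1)$ we have $|M(x)|<N_0$, and both $M(x)$ and $S(x)$ are negligible. Outside a further event of probability $o(1)$, two more properties hold:

- $P_+$ avoids $M(x)$, because given $G^+$ it is a uniform subset of $u_+$ of size $O(d)$.
- $P_-$ avoids $S(x)$. Indeed, by Lemma 3(b), its $O(d)$ added edges are asymptotically uniform among the order of $nrd$ edges between $u_-$ and $\ell_+$.

Now evaluate at $x$ the force $F^P$ of the graph $G_0$. It is obtained from the force of $G^+$, which is zero, by removing the added edges and grounding $P$. Removing an added edge at $j$ lowers the force by $\chi'(1-x_j)\ge0$.

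Grounding $j$ raises the force only if $x_j<0$, and this requires $j\in P_-$. In that case the increase is
$$\psi(-x_j)\le w<1\le\chi'(1-x_j),$$
so it is compensated by the edge removed at $j$. Thus $F^P(x)\le0$, and Lemma 1 gives $z\le x$.

It follows that, with probability at least $1-\delta_n-o(1)$, fewer than $N_0$ nodes of $u_-$ have $z_j\ge0$. By symmetry, the corresponding statement holds for $u_+$. So with probability at least $1-2\delta_n-o(1)$, the set $M(z)$ is negligible, and so is $S(z)$. Given $(G_0,P)$, the set $Q$ is uniform and has size $O(d)$, so it avoids both sets w.h.p. This proves (7).

*Step 3: the planted node is misclassified.* Suppose that the events in (6) and (7) both occur. Since $z<0$ on $Q$, we have $F^{P\cup Q}(z)\ge0$. Lemma 1 gives $z':=x^{P\cup Q}\ge z$.

On $G^v$, consider the vector equal to $z'$ on the old nodes and to $0$ at $v$. Its force vanishes at every old node. At $v$, the force is
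$$\sum_{j\in P\cup Q}\psi(z'_j)+k_2-k_1\ \ge\ \sum_{j\in P}\psi(z_j)-w(k_3-k_4)+k_2-k_1\ \ge\ 0.$$
By Lemma 1, the minimizer on $G^v$ is nonnegative at $v$. So $v$ is misclassified with probability at least $1/2-2\delta_n-o(1)$. Comparing with (5) gives $\delta_n\ge1/6-o(1)$. □

### 3.4 Exact threshold for Label Spreading

We refine the mean field analysis of [3] into an estimate valid at every node, using the leave-one-out method of [2]. Put $\mu=n(p-q)/2$, so that
$$\mathbf EA=\frac dn\mathbf 1\mathbf 1^T+\frac\mu n\sigma\sigma^T-p\,\mathrm{Id}.$$

*Proof (of Theorem 2).* Write $w=w_{LS}$, and note that $rd$ is of order $\log n$. We work on the event of Lemma 4. By Chernoff's bound, we may also assume that $A(j,\ell)\le Crd$ for all $j$, and that $A(u,\ell)\ge cnrd$.

Let $\omega_j=\sqrt{d/d_j}$ and $h_j=\omega_jx_j$. The optimality conditions of (1) read
$$d_ih_i=\sum_jA_{ij}h_j\quad(i\in u),\qquad h_j=\sigma_j\omega_j\quad(j\in\ell).$$

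*Step 1: a stability estimate.* Let $H=(D-A)_{uu}$. We claim that for all $\xi\in\mathbf R^u$,
$$\|H^{-1}\xi\|\le\frac Cd\Big(\|\xi\|+\frac{|\mathbf 1^T\xi|}{r\sqrt n}\Big). \tag{8}$$
By Lemma 4 and Weyl's inequality, the second largest eigenvalue of $D^{-1/2}AD^{-1/2}$ is at most
$$\frac\mu n\sum_jd_j^{-1}+o(1)=\frac{p-q}{p+q}+o(1).$$
In particular, $H$ is invertible. Apply this spectral gap to $f=H^{-1}\xi$, extended by zero on $\ell$. For some scalar $s$, with norms taken over $u$,
$$cd\big(\|f-s\mathbf 1\|^2+|\ell|s^2\big)\le f^THf=(f-s\mathbf 1)^T\xi+s\,\mathbf 1^T\xi.$$
By Cauchy–Schwarz, $\|f-s\mathbf 1\|$ is bounded by the right side of (8).

Summing the equations $Hf=\xi$ gives $\sum_jA(j,\ell)f_j=\mathbf 1^T\xi$. Hence
$$cnrd\,|s|\le|\mathbf 1^T\xi|+Crd\sqrt n\,\|f-s\mathbf 1\|.$$
This proves (8). On the same event, (8) also holds for every graph $G-i$ with $i\in u$.

*Step 2: Euclidean error.* Let $f=h_u-w\sigma_u$ and $\xi=Hf$. Then
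$$\xi_i=\sum_{j\in\ell}A_{ij}(\sigma_j-w\sigma_i)+w\sum_{j\in u}A_{ij}(\sigma_j-\sigma_i)+\sum_{j\in\ell}A_{ij}\sigma_j(\omega_j-1).$$
By the choice of $w$, the first two sums together have mean $o(1)$ and variance $O(rd)$. For the third, the bounds on row and column sums give $\|A_{u\ell}\|^2\le Crd^2$. Moreover,
$$\|\omega_\ell-\mathbf 1\|^2\le Cd^{-2}\sum_{j\in\ell}(d_j-d)^2=O_P(rn/d).$$
Altogether, $\|\xi\|^2=O_P(nrd)$.

Next,
$$\mathbf 1^T\xi=\sum_{j\in\ell}\sigma_j\omega_jA(j,u)-w\sum_{i\in u}\sigma_iA(i,\ell),$$
where a node of degree zero contributes zero. Changing one edge changes this expression by $O(\sqrt d)$. By the Efron–Stein inequality, its variance is $O(nd^2)$.

Its mean would vanish by symmetry if we had $|\ell_+|=|\ell_-|$ and $|u_+|=|u_-|$. This can be arranged by deleting $O(n^{2/3})$ nodes, and hence $O(dn^{2/3})$ edges on average. So $|\mathbf 1^T\xi|\le n^{3/4}$ w.h.p. Now (8) gives $\|f\|=o_P(r\sqrt n)$.

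*Step 3: leaving one node out.* For $i\in u$, let $h^{(i)}$, $\omega^{(i)}$ and $H^{(i)}$ be computed on $G-i$. On $u\setminus\{i\}$ we have $H^{(i)}(h-h^{(i)})=\zeta$, where
$$\zeta_j=A_{ij}(h_i-h_j)+\sum_{k\in\ell}A_{jk}\sigma_k\big(\omega_k-\omega^{(i)}_k\big).$$
On $\ell$, the weights $\omega_k$ change only at the $O(rd)$ neighbors of $i$, each by $O(1/d)$. Hence $\|\zeta\|_1\le Cd(r+\|f\|_\infty)$. By (8),
$$\|h-h^{(i)}\|\le C(r+\|f\|_\infty)\quad\text{on } u\setminus\{i\}.$$

We can therefore apply Lemma 5 twice. On $T=u$, we apply it to $f/r$, with comparison vectors $(h^{(i)}-w\sigma)/r$ extended by zero at $i$. On $T=\ell$, we apply it to $\omega_\ell-\mathbf 1$, with comparison vectors $\omega_\ell^{(i)}-\mathbf 1$. Uniformly in $i\in u$, we obtain
$$\sigma_id_ih_i=V_i(w)+o(d)\,(r+\|f\|_\infty).$$
Since $|V_i(w)|\le Crd$ and $d_i\ge cd$, this implies $\|f\|_\infty=O(r)$. Thus, w.h.p. and uniformly in $i$,
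$$\sigma_id_ih_i=V_i(w)+o(rd).$$

Take $\eta$ small. The upper bound on $N$ follows from Proposition 1(b) and Markov's inequality. The lower bound follows from Proposition 1(c). □

### 3.5 Exact recovery with a norm constraint

*Proof (of Theorem 3).* We condition on $\sigma$ with $|\mathbf 1^T\sigma|\le n^{2/3}$. Lemma 4 applies because $d\ge I(1)$. By Chebyshev's inequality, $n|\hat p-d/n|\le d/\sqrt n$ w.h.p. Hence
$$\Big\|B-\frac\mu n\sigma\sigma^T\Big\|\le C\sqrt d.$$

Let $x$ solve (3). Comparing it with the feasible vector $\sigma$ gives $\|x-s\sigma\|^2\le Cn/\sqrt d$ for some $s\in\{-1,1\}$. The Lagrange condition is $(Bx)_u=\gamma x_u$. Multiplying it by $x_u$ shows that $\gamma=(1+o(1))\mu$.

For any node $i$, let $B^{(i)}=A^{(i)}-\frac dn\mathbf 1\mathbf 1^T$, where $A^{(i)}$ is $A$ without the edges at $i$. For each value of $s$, choose a maximizer $y=y^{(i,s)}$ of $y^TB^{(i)}y$ among the feasible vectors with $\|y-s\sigma\|^2\le nd^{-1/4}$, if there are any. This choice does not use the edges at $i$.

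Take the sign $s$ of $x$, and put $\beta=y-x$. The vector $\beta$ is supported on $u$ and orthogonal to $x+y$. So $|\sigma^T\beta|=o(\sqrt n)\|\beta\|$, and
$$x^TBx-y^TBy=\gamma\|\beta\|^2-\beta^TB\beta\ge\frac\mu2\|\beta\|^2.$$
Let $\Delta=B-B^{(i)}$. Since $y^TB^{(i)}y\ge x^TB^{(i)}x$, we obtain
$$\frac\mu2\|\beta\|^2\le-2\beta^T\Delta x-\beta^T\Delta\beta.$$
Here $\|\Delta\|\le C\sqrt d$ and $\|\Delta x\|\le Cd\|x\|_\infty$. Therefore $\|\beta\|\le C\|x\|_\infty$.

Let $f=x_u-s\sigma_u$, extended by zero on $\ell$. Lemma 5, applied for both values of $s$, and the bound $\hat p\,|\mathbf 1^Tf|=o(d)$ give
$$\|Bf\|_\infty=o(d)(1+\|f\|_\infty).$$
The Lagrange condition then implies $\|f\|_\infty=O(1)$, so that $\|Bf\|_\infty=o(d)$.

Suppose that $\ell\ne\emptyset$. Replacing $x_u$ by $-x_u$ preserves feasibility, so
$$0\le\sigma_\ell^TB_{\ell u}x_u=s\,\sigma_\ell^TB_{\ell u}\sigma_u+o(d|\ell|).$$
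By Chebyshev's inequality, $\sigma_\ell^TB_{\ell u}\sigma_u=(1+o(1))\mu|\ell||u|/n$ w.h.p. Hence $s=1$.

Whether or not $\ell$ is empty, we now have $x=s\sigma+f$. For every $i\in u$,
$$\gamma\,s\,\sigma_ix_i=\sigma_i(A\sigma)_i+o(d).$$
Chernoff's bound at $t^*$ gives $\Pr\big(\sigma_i(A\sigma)_i\le\eta d\big)\le e^{-I(1)+C\eta d}$. This is $o(1/n)$ for small $\eta$, and a union bound ends the proof. □

## 4 Discussion and future works

Convex regularization can trust an unlabeled neighbor at most $w_0$ times as much as a labeled one, whereas the optimal test trusts them equally. This constraint determines the best exponent of the whole family (2). For fixed $r$, the ratio $I(w_c)/I(1)$ tends to $r$ as $p/q\to1$. So when communities are weakly separated, no choice of convex penalty improves on the exponent of a vote among labeled neighbors.

The modification envisaged in [3] exists, and by Theorem 3 it is optimal. It reaches a known threshold and cannot go below it: the hope expressed in [3] that connectivity might suffice is excluded for random labels by [15]. The minimum cut has a different advantage. Its guarantee survives an adversary who adds edges inside communities and deletes edges between them, since such changes only increase $\Delta(S)$.

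Theorem 1 concerns two symmetric communities, hard label constraints and the sign rule. It does not cover soft constraints, data-dependent thresholds, degree-dependent weights or higher powers of the Laplacian. In particular, the degree normalization in (1) is handled only by Theorem 2. It would be interesting to find the critical label fraction for more communities, and to replace the probability $1/6$ by $1-o(1)$.

## A Planting nodes and edges

Instances are compared up to renaming of the nodes. Two random objects are *close* if their total variation distance is $o(1)$.

**Lemma 3.** *Under Assumptions 1–3, let $G$ be drawn from the model with $n$ nodes. Let $G^v$ and $G^+$ be as in Section 3.3, with $n\pi\to\infty$.*

*(a) The pair $(G^v,v)$ is close to $G$ together with a uniform node of $u_-$ having profile $\tau$.*

*(b) The graph $G^+$, with its $k_4$ last added edges marked, is close to $G$ with $k_4$ uniformly chosen edges between $u_-$ and $\ell_+$ marked.*

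*Proof.* Add one node to a given group of $G_0$. The resulting group sizes have the law of those of $G$, reweighted by the size of that group divided by its mean. This ratio tends to one in $L^1$. We may thus couple the group sizes and assume that they are typical.

(a) Given the sizes, $G^v$ is the SBM conditioned on $v$ having profile $\tau$. Equivalently, $G$ is reweighted by the number of nodes of $u_-$ with this profile, divided by its mean, and $v$ is uniform among these nodes. By Proposition 1(c), this ratio tends to one in probability. It has mean one, so it also tends to one in $L^1$.

(b) Since $k_4^2/n+k_4p\to0$, the marked edges can be coupled w.h.p. with $k_4$ uniformly chosen non-edges between $u_-$ and $\ell_+$. After adding these, the edge set between the two groups is uniform given its size, and the marked edges form a uniform subset of it.

That size is a binomial variable shifted by $k_4=O(d)$. Its variance is of order $nrd$, so the shift changes its law by $O(d/\sqrt{nrd})=o(1)$ in total variation. □

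## B Background results on concentration

**Lemma 4.** *Under Assumption 1, with $d=n^{o(1)}$ and $\liminf d/\log n>1$, w.h.p.*
$$cd\le d_j\le Cd\ \text{ for all }j,\qquad\sum_jd_j^{-1}=(1+o(1))\frac nd,\qquad\|A-\mathbf EA\|\le C\sqrt d,$$
*where the expectation is conditional on $\sigma$.*

*Proof.* For fixed $\theta\in(0,1)$, Chernoff's bound gives
$$\Pr(d_j\le\theta d)\le e^{-(1-\theta+\theta\log\theta-o(1))d},$$
which is $o(1/n)$ for small $\theta$. The upper bound on the degrees is similar. The second claim follows from the first and from $\sum_j(d_j-d)^2=O_P(nd)$.

The third is [12, Theorem 5.2]: for independent edges with probabilities at most $p$, where $np\ge c\log n$, one has $\|A-\mathbf EA\|\le C\sqrt{np}$ with probability at least $1-1/n$. □

The following is a version of the row concentration argument of [2].

**Lemma 5.** *Let $T$ be a fixed set of nodes with $m=p|T|\ge c\log n$, and let $\theta_n\to0$. For each node $i$ in some collection, let $f^{(i)}\in\mathbf R^T$ be independent of the edges at $i$. Then w.h.p., for all these $i$ and every $f\in\mathbf R^T$ satisfying*
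$$\|f\|\le\theta_n\sqrt{|T|},\qquad\|f-f^{(i)}\|\le C(1+\|f\|_\infty),$$
*we have $\sum_{j\in T}A_{ij}|f_j|\le o(m)(1+\|f\|_\infty)$.*

*Proof.* If such an $f$ exists, then $\|f^{(i)}\|\le\theta'_n\sqrt{|T|}$ for a deterministic sequence $\theta'_n\to0$. Condition on a vector $f^{(i)}$ with this property. The sum
$$\sum_{j\in T}\frac{A_{ij}|f^{(i)}_j|}{1+\|f^{(i)}\|_\infty}$$
has independent terms in $[0,1]$, and its mean is at most $\theta'_nm$. For fixed $\eta>0$, it exceeds $\eta m$ with probability at most $(e\theta'_n/\eta)^{\eta m}$, which is below $n^{-2}$ for large $n$.

We also have $A(i,T)\le Cm$ for all $i$ w.h.p. A union bound and Cauchy–Schwarz now give
$$\sum_{j\in T}A_{ij}|f_j|\le\eta m\big(1+\|f^{(i)}\|_\infty\big)+\sqrt{Cm}\,\|f-f^{(i)}\|\le C\big(\eta m+\sqrt m\big)(1+\|f\|_\infty).$$
Since $\eta$ is arbitrary and $m\to\infty$, the lemma follows. □
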